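\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hQ}{\widehat Q}

\title{Certifying at the Optimal Width:\\
Instance-Wise PAC-Bayes Guarantees for Test-Time Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
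A test-time update can be deployed safely once its target excess risk over a baseline has a negative upper confidence bound. The PAC-Bayes--MMD certificates of Ariq et al.\ supply such bounds, but they either pay a nonvanishing MMD penalty or must evaluate an RKHS approximation of the unknown conditional loss. We give a certificate that needs only bounds on the norm and error of that approximation. It holds for all posteriors at once and can be combined with the earlier certificates at no cost in confidence. With $n$ source labels, the MMD penalty is replaced by a modulus of continuity at radius $\sqrt{(\KL+\log(1/\delta))/n}$. No overlap, density ratio, or spectral condition is required. Given enough unlabeled inputs, the width is optimal up to constants at every binary instance in the interior of the model. For a norm bound $B$ of at least constant size, order $B^2n$ inputs per domain suffice for the basic model, and in general both domains need that many. In the large-sample limit the certificate is optimal with constant one at every binary instance. This identifies the threshold between updates that can and cannot be certified.
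\end{abstract}

\section{Introduction}
Test-time adaptation changes a model without seeing target labels, so the change may be harmful. \citet{ariq2026} propose to gate it on an upper confidence bound for
\[
 D_t(\rho)=R_{P_t}(\rho)-R_{P_t}(h_0),
\]
the target excess risk of a posterior $\rho$ over a fixed baseline $h_0$. They assume that the conditional loss contrast is within $a_\rho$ of a constant plus an RKHS function of norm at most $B_\rho$, called a witness. Their main theorem states that, with high probability and for all $\rho$,
\begin{equation}
 D_t(\rho)\le V^{\rm rad}_\rho=S_\rho^++B_\rho d^++2a_\rho+\nu_\rho .
 \label{eq:radial}
\end{equation}
Here $S^+_\rho$ is a PAC-Bayes bound on the source excess risk, $d^+$ bounds the MMD between the input marginals, and $\nu_\rho$ bounds the effect of conditional shift.

The term $B_\rho d^+$ does not vanish with more data, and~\eqref{eq:radial} cannot certify an update that is worse on the source. Their directional variant $V^{\rm dir}_\rho$ avoids this by evaluating the witness. That amounts to knowing the conditional contrast on the whole domain, up to a constant and the error $a_\rho$. We ask how small a certificate can be when it uses only the information behind~\eqref{eq:radial}.

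Our contributions are: (i) a certificate, simultaneous in $\rho$, with an explicit finite-sample width for every bounded kernel and every pair of marginals; (ii) matching lower bounds for the confidence, selection, approximation, and conditional-shift terms; (iii) the order of the unlabeled sample sizes needed to reach this width; and (iv) the exact large-sample limit of all valid certificates, which ours attains. Moduli of continuity and balancing weights are classical. The closest optimality theorem, by \citet{mou2023}, concerns the mean squared error for one functional in a well-specified RKHS under regularity conditions. Section~\ref{sec:related} gives the comparison.

\section{Setting and Transfer Modulus}
Let $\cX$ be a standard Borel space, and let $P_s,P_t$ be laws on $\cX\times\mathcal Y$ with input marginals $Q_s,Q_t$. We write $Qf=\int f\,dQ$. An independent pilot fixes the baseline $h_0$, the prior $\pi$, and a loss $\ell\in[0,1]$. We observe i.i.d.\ source inputs $X_1,\dots,X_N$, of which the first $n\le N$ are labeled, and an independent sample of $r$ i.i.d.\ target inputs. The empirical laws of the $N$ source inputs and the $r$ target inputs are $\hQ_s$ and $\hQ_t$.

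Put $d_h(x,y)=\ell(h,x,y)-\ell(h_0,x,y)\in[-1,1]$. Fix the source conditional on all of $\cX$, and define
\[
 f_h(x)=\E[d_h(x,Y)\mid X=x],\qquad f_\rho=\E_{h\sim\rho}f_h .
\]
Let $f_{t,\rho}$ be the target counterpart, so that $D_t(\rho)=Q_tf_{t,\rho}$. As in~\eqref{eq:radial}, a number $\nu_\rho\ge Q_t|f_{t,\rho}-f_\rho|$ is given.

Let $k$ be a measurable kernel with separable RKHS $\cH$, feature map $\phi$, and $k(x,x)\le\kappa^2$. A \emph{witness} is a function $u=c+g$ with $c\in\R$ and $\|g\|_\cH\le B$. For $a\in[0,1]$ and measurable $G\subseteq\cX$, define the symmetric convex class
\begin{equation}
 \cF(k,B,a,G)=\{f\text{ measurable}:\ |f|\le\ind_G,\ \|f-u\|_\infty\le a\text{ for some witness }u\}.
 \label{eq:class}
\end{equation}
Values $a>1$ give nothing new. The basic model, used in~\eqref{eq:radial}, has $G=\cX$. A smaller $G$ records a known disagreement region.

We call $(f,u)$ as in~\eqref{eq:class} a \emph{pair}. For countable $A\subseteq\cX$, its upper envelope off $A$ is
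\[
 f_u^A=f\ \text{ on }A,\qquad f_u^A=\min\{\ind_G,u+a\}\ \text{ off }A .
\]
Then $f\le f_u^A$, and $(f_u^A,u)$ is again a pair. We write $A_s$ for the set of atoms of $Q_s$.

The \emph{transfer modulus} of a class $\cF$ is
\[
 \omega(\eps)=\sup\{Q_tf:\ f\in\cF,\ Q_sf^2\le\eps^2\}.
\]
It measures the target effect of a perturbation that is hard to see on the source. It is nonnegative and nondecreasing, and rescaling $f$ gives $\omega(c\eps)\le c\,\omega(\eps)$ for $c\ge1$. The same quantity for $(\hQ_s,\hQ_t)$ is denoted $\widehat\omega$.

\section{Baseline-Relative Certificates of Optimal Width}
\begin{assumption}[Witness classes]
\label{ass:classes}
The pilot fixes countably many classes $\cF_j$ of the form~\eqref{eq:class}, with weights $p_j>0$ and $\sum_jp_j\le1$. We call $(\rho,j)$ eligible if $\KL(\rho\|\pi)<\infty$ and $f_\rho\in\cF_j$.
\end{assumption}
This covers the hypothesis of~\eqref{eq:radial}, including posterior-dependent $B_\rho$ and $a_\rho$. List the $J$ pilot kernels with all values of $\kappa B$ and $a$ that are zero or integer powers of two, and let the weights decay quadratically in the exponents. Rounding up at most doubles $B$, $a$, and $\omega$. The cost $\log(1/p_j)$ is $\log J$ plus doubly logarithmic terms in $\kappa B$ and $a$.

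\begin{lemma}[Bounded balancing weights]
\label{lem:weights}
Let $\cF$ be a nonempty symmetric convex class of functions bounded by one. For any marginals, any $\eps>0$, and any positive $W\ge\omega(\eps)$, there is a function $\theta$ with
\begin{equation}
 |\theta|\le\tfrac14,\qquad Q_s\theta^2\le\eps^2,\qquad
 \Bigl|Q_tf-\frac{W}{\eps^2}\,Q_s(\theta f)\Bigr|\le W\quad\text{for all }f\in\cF.
 \label{eq:weights}
\end{equation}
\end{lemma}

A \emph{bet} is a positive function $\psi(x,z)$ that is affine in $z\in[-1,1]$. We use two families, with masses $q_\psi$ summing to at most one.
\begin{itemize}
\item \emph{Balancing bets.} For each $j$ and each integer $l\ge1$, apply Lemma~\ref{lem:weights} to $\cF_j$ and $(\hQ_s,\hQ_t)$, with $\eps=\sqrt{l/n}$ and $W=\widehat\omega_j(\eps)+r^{-1/2}$. Let $\theta_{j,l}$ be the solution of least $L^2(\hQ_s)$ norm. The bet $1-\theta_{j,l}(x)z$ has mass $p_j/(2l(l+1))$.
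\item \emph{Simple bets.} Fix a countable algebra $\cA$ generating the Borel sets. Enumerate the bets for which $\psi(\cdot,1)$ and $\psi(\cdot,-1)$ are $\cA$-simple with rational values. The $i$th has mass $2^{-i-1}$.
\end{itemize}
Fix $\delta\in(0,1)$. Call $f\in\cF_j$ \emph{feasible} for $\rho$ if every bet in these families satisfies
\begin{equation}
 \frac1n\sum_{i=1}^n\E_{h\sim\rho}\log\psi\bigl(X_i,d_h(X_i,Y_i)\bigr)-\log\hQ_s\psi(\cdot,f(\cdot))
 \le\frac{\KL(\rho\|\pi)+\log(2/(\delta q_\psi))}{n}.
 \label{eq:feasible}
\end{equation}
After exponentiation each constraint is linear in $f$. With $\sup\emptyset=-1$, the certificate is
\[
 V_{\rho,j}=\sup_{f\in\cF_j\text{ feasible}}\hQ_tf+\tau_\rho+\nu_\rho,
 \qquad \tau_\rho=2\sqrt{\frac{\KL(\rho\|\pi)+\log(3/\delta)}r}.
\]

\begin{theorem}[Modulus certificate]
\label{thm:main}
Under Assumption~\ref{ass:classes}, the following hold for all $P_s,P_t$ and all sample sizes.
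\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, $D_t(\rho)\le V_{\rho,j}$ for every eligible $(\rho,j)$.
\item[(b)] Let $V^{\rm rad}$ and, when available, $V^{\rm dir}$ be the certificates of \citet{ariq2026}, with source budget $\delta_\Delta$ and embedding budget $\delta_m$. For $\delta=\delta_m/2$, the minimum of $V$, $V^{\rm rad}$, and $V^{\rm dir}$ is simultaneously valid at the original level $1-\delta_\Delta-\delta_m$.
\item[(c)] Fix any finite $A\subseteq\cX$, possibly empty. For $\cF_j=\cF(k,B,a,G)$ put
\[
 K=2+2\kappa B+a\sqrt{|A|},\qquad L=\KL(\rho\|\pi)+\log\frac{12}{\delta p_j}.
\]
With probability at least $1-2\delta$, every eligible $(\rho,j)$ satisfies
\begin{equation}
 0\le V_{\rho,j}-D_t(\rho)\le
 43\,\omega_j\Bigl(\sqrt{\frac Ln}+\frac K{\sqrt N}\Bigr)
 +11aQ_t(G\setminus A)+2\nu_\rho+\frac{16(K+\sqrt L)}{\sqrt r}.
 \label{eq:width}
\end{equation}
\end{enumerate}
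\end{theorem}
The set $A$ enters only the analysis. When $G=\cX$, constant functions give $\omega_j(\eps)\ge\eps$ for $\eps\le1$. If also $L\le n$ and $\min\{N,r\}\ge K^2n$, then~\eqref{eq:width} implies
\begin{equation}
 V_{\rho,j}-D_t(\rho)\le100\,\omega_j\bigl(\sqrt{L/n}\bigr)+11aQ_t(\cX\setminus A)+2\nu_\rho .
 \label{eq:clean}
\end{equation}

For the lower bounds, consider the \emph{binary problem}. It has binary labels, zero--one loss, any two classifiers $h_0,h_1$, the region $G=\{h_0\ne h_1\}$, a class $\cF=\cF(k,B,a,G)$, and a budget $\nu$. On $G$ the variable $d_{h_1}\in\{\pm1\}$ encodes the label, so every $f$ with $|f|\le\ind_G$ is the contrast of some channel.

An \emph{instance} is any $(P_s,P_t)$ with $f_{h_1}\in\cF$ and $Q_t|f_{t,h_1}-f_{h_1}|\le\nu$. A possibly randomized statistic $U$ is \emph{$\delta$-valid} if $\Pr(U<D_t)\le\delta$ on every instance, where $D_t=D_t(h_1)$. It may be tuned to perform well on one chosen instance.

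\begin{theorem}[Matching lower bounds]
\label{thm:lower}
Fix any class $\cF(k,B,a,G)$ and any marginals $Q_s,Q_t$.
\begin{enumerate}
\item[(a)] In the binary problem, let both domains have contrast $f_*\in(1-\gamma)\cF$ with $\gamma\in(0,1]$, and let $\nu\le2Q_t(G)$. At this instance, every $\delta$-valid $U$ satisfies, with probability at least $1-\delta^{1/3}$,
\[
 U-D_t\ge\frac\gamma4\Bigl\{\omega\Bigl(\sqrt{\tfrac{\log(1/\delta)}n}\Bigr)+aQ_t(G\setminus A_s)+\nu\Bigr\}.
\]
\item[(b)] For each $M\ge2$ there are a label space, a loss, and candidates $h_1,\dots,h_M$ with the following property. Suppose $U_1,\dots,U_M$ bound their excess risks simultaneously with probability $1-\delta$ whenever all $f_{h_i}\in\cF$ and the channel is unchanged. Then for some such channel, with probability at least $1-\delta-M^{-1/4}$,
\[
 \max_i\{U_i-D_t(h_i)\}\ge\tfrac14\,\omega\bigl(\sqrt{(\log M)/n}\bigr).
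\]
\end{enumerate}
\end{theorem}
The restriction on $\nu$ only excludes budgets larger than any possible conditional shift. Part~(a) matches the confidence and conditional-shift terms of~\eqref{eq:clean}. It matches the approximation term when $a=0$, or when the marginals share finitely many atoms and $A$ is the set of shared atoms. This includes all nonatomic and all finite-state problems. Part~(b) matches the selection cost, since $\KL=\log M$ for a point mass under the uniform prior. For $G\ne\cX$ and $N\ge K^2n$, the same comparison holds up to the last term of~\eqref{eq:width}, which vanishes with unlabeled target data alone.

The condition $\min\{N,r\}\ge K^2n$ also has the right order.

\begin{theorem}[Necessary unlabeled sample sizes]
\label{thm:unlabeled}
Take the binary problem on a countably infinite space, with the delta kernel, $G=\cX$, $a=\nu=0$, and $B\ge2$. For all $n,N,r$ and every $\delta$-valid $U$, there is an instance with contrast in $\frac12\cF$ at which, with probability at least $3/4-\delta$,
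\[
 U-D_t\ge\frac\Lambda6\,\omega(n^{-1/2}),\qquad
 \Lambda=\min\Bigl\{\sqrt n,\Bigl(\frac{B^2n}{\min\{N,r\}}\Bigr)^{1/4}\Bigr\}.
\]
\end{theorem}
Thus, for fixed $\delta<1/4$ and large $n$, a bound of the form~\eqref{eq:clean} with universal constants forces both $N$ and $r$ to be at least of order $B^2n$. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:upper}, and Theorems~\ref{thm:lower} and~\ref{thm:unlabeled} in Appendix~\ref{app:lower}.

\section{Exact-Constant Sharpening}
A gate compares its certificate with a threshold, so constant factors can change the decision. In the limit we can remove both the constants and the interior condition $f_*\in(1-\gamma)\cF$. In the binary problem with source contrast $f_*\in\cF$, define
\[
 I(f)=Q_s\kl\Bigl(\frac{1+f_*}2\Big\|\frac{1+f}2\Bigr),\qquad
 \Gamma(C)=\sup\bigl\{Q_tf_u^{A_s}:\ (f,u)\text{ a pair},\ I(f)\le C\bigr\},
\]
where $\kl$ is the Bernoulli relative entropy.

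\begin{theorem}[Exact limit of certification]
\label{thm:exact}
Fix any instance of the binary problem, with $\pi(h_1)>0$ and $\cF$ on the pilot list. Let $n\to\infty$ with $N\ge n$, $r\to\infty$, and
\[
 \frac{\log(1/\delta_n)}n\to C\in[0,\infty),\qquad \frac{\log(1/\delta_n)}r\to0 .
\]
Let $V_n$ be our certificate for $h_1$ at level $\delta_n$, and let $U_n$ be any $\delta_n$-valid statistic. Then for every $\eta>0$,
\begin{align*}
 \Pr\bigl(V_n>\Gamma(C)+\nu+\eta\bigr)&\to0,\\
 \Pr\bigl(U_n<\min\{Q_t(G),\Gamma(C)+\nu\}-\eta\bigr)&\le\delta_n+o(1).
\end{align*}
For $C=0$ the second bound holds at every sample size, without the $o(1)$.
\end{theorem}
The cap $Q_t(G)$ is the trivial bound on $D_t$. It is nonnegative and so does not affect acceptance.

\begin{corollary}[Optimal accept or retain]
\label{cor:gate}
Fix $\xi>0$, and deploy an eligible posterior only if $V_{\rho,j}\le-\xi$. With probability at least $1-\delta$, any deployed update lowers target risk by at least $\xi$. In the setting of Theorem~\ref{thm:exact}, if $\Gamma(C)+\nu<-\xi$, this gate accepts with probability tending to one. If $\Gamma(C)+\nu>-\xi$, no valid certificate accepts with probability above $\delta_n+o(1)$.
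\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:main}(a) and~\ref{thm:exact}, using $Q_t(G)\ge0>-\xi$.
\end{proof}

\section{Analytical Examples}
\paragraph{Overlap removes the MMD penalty.}
Suppose $w=dQ_t/dQ_s$ exists. Cauchy--Schwarz gives $\omega(\eps)\le\eps\|w\ind_G\|_{L^2(Q_s)}$. A square-integrable ratio therefore yields the parametric rate in~\eqref{eq:width}, although the certificate does not know $w$ and assumes no smoothness of it. Even without a moment condition, $I(f)=0$ forces $f=f_*$ $Q_t$-almost everywhere, so
\[
 \Gamma(0)\le Q_tf_*+2aQ_t(G\setminus A_s).
\]
If $G=\cX$, $f_*\le1-2a$, and $f_*$ is itself a witness, the pair $(f_*,f_*+a)$ gives equality. For a nonatomic source, the coefficient $2$ of $a_\rho$ in~\eqref{eq:radial} is thus exact, while the MMD term is avoidable.

\paragraph{Singular targets can be certified.}
On $[0,1]$, the kernel $e^{-|x-x'|}$ has squared norm
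\[
 \|g\|_\cH^2=\tfrac12\Bigl\{g(0)^2+g(1)^2+\int_0^1(g'^2+g^2)\Bigr\};
\]
see, for example, the appendix of \citet{ariq2026}. Let $Q_s$ be uniform and $a=0$. The inequality $\|f\|_\infty^2\le\|f\|_2^2+2\|f\|_2\|f'\|_2$ gives $\omega(\eps)^2\le\eps^2+2\sqrt2B\eps$ for every target marginal, including point masses. For fixed $B$, $\nu=0$, and $L\le n=N=r$, the width is $O((L/n)^{1/4})$.

\paragraph{A source-worsening update with an unknown channel.}
Keep this kernel and source, and let $Q_t$ be uniform on $[0,1/4]$. Take $h_0\equiv0$, $h_1\equiv1$, and $f_*(x)=x-3/8$ in both domains. The source excess risk is $1/8$, and $D_t=-1/4$. Since $\|x-1/2\|_\cH^2=19/24$, the values $B=1$ and $a=\nu=0$ are admissible.

On its validity event the radial certificate is at least $1/8$ at every sample size. The directional certificate with these values would need $f_*$ up to a constant. Here $\omega(\eps)\le2\eps$, so the bound $B=1$ alone gives $V\le-1/4+O(\sqrt{L/\min\{n,r\}})$ with probability $1-2\delta$.

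\section{Related Work and Limitations}
\label{sec:related}
The paired formulation, the witness model, and localization to disagreements are taken from \citet{ariq2026}. \citet{enabe2026} give anytime PAC-Bayes bounds with learned importance weights; their bias term involves the unknown error of the density ratio. The doubly robust bounds of \citet{lee2025} likewise depend on pilot estimation errors. \citet{balachandran2026} determines the label complexity of paired audits up to logarithms when target labels are available.

The modulus and its duality with linear weights are due to \citet{donoho1991} and \citet{donoho1994}, and \citet{low1997} uses it to bound confidence intervals from below. \citet{armstrong2021} obtain optimal finite-sample intervals without overlap for a fixed design with Gaussian errors. \citet{kallus2020} and \citet{hirshberg2019} analyze kernel balancing under overlap, and Lemma~\ref{lem:modulus} adapts their comparison with oracle weights. \citet{feng2021} construct off-policy bounds by optimizing over a feasible set of RKHS functions.

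The closest optimality result is that of \citet{mou2023}. They prove a local minimax lower bound through a variance-weighted form of $\omega$, and attain it in mean squared error for a well-specified RKHS ball under regularity conditions. Theorem~\ref{thm:main} assumes only a bounded kernel, allows uniform misspecification, and gives an observable bound for all posteriors with the optimal dependence on $\delta$ and $\KL$. We know of no earlier counterpart of Theorems~\ref{thm:unlabeled} and~\ref{thm:exact} for this model. Their finite-sample bound adapts to the noise variance and to the target variance, which~\eqref{eq:width} does not.

Several tools are borrowed. Constraint~\eqref{eq:feasible} is a weighted form of the bound of \citet{catoni2007}, who also uses exchangeability with additional inputs. It is related to betting bounds \citep{waudby2024,jang2023} and logarithmic smoothing \citep{sakhi2024}. Lemma~\ref{lem:resample} uses the resampling device of \citet{barber2020}. Collision arguments for domain adaptation appear in \citet{bendavid2012}, and the large-deviation optimality of relative-entropy constraints in \citet{vanparys2021}.

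The numbers $B,a,\nu$ must still be assumed or audited, and an audit adds its own failure probability. The lower bounds concern procedures that know only these numbers, so they do not restrict a method that is given the witness. The constants in~\eqref{eq:width} are loose, though they do not enter the certificate. We do not determine the optimal width when $\min\{N,r\}\ll K^2n$. On infinite domains the exact program is semi-infinite; Appendix~\ref{app:compute} gives a finite relaxation. We report no experiments.

\section{Conclusion}
Under the witness model, the cost of marginal shift is the transfer modulus at the PAC-Bayes radius, which can be far smaller than the MMD penalty. One certificate attains this cost given enough unlabeled inputs. In the binary problem it also reaches, in the limit, the best acceptance threshold available to any valid method.

\appendix
\section*{Appendices}

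\section{The Certificate: Proofs}
\label{app:upper}
We condition on the pilot throughout. Since $\cH$ is separable and $k$ is bounded, the empirical-process suprema below can be taken over countable sets.

\subsection{Balancing weights}
\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Norms are in $L^2(Q_s)$. Define
\[
 \Phi(v)=\sup\{Q_tf:f\in\cF,\ \|f-v\|\le\eps\},
\]
with value $-\infty$ if there is no such $f$. This function is concave and lies in $[0,1]$ for $\|v\|\le\eps$. It therefore has a supergradient $w$ at zero, so $\Phi(v)\le\omega(\eps)+Q_s(wv)$.

Put $\beta=\eps\|w\|$. For $f\in\cF$, take $v=f-\eps w/\|w\|$, or $v=f$ if $w=0$. This gives
\[
 Q_tf-Q_s(wf)\le W-\beta .
\]
The choice $f=0$ shows $\beta\le W$. Let $\bar w$ be $w$ clipped to $[-T,T]$, where $T=W/(4\eps^2)$. Since $(|w|-T)_+\le w^2/(4T)$, we have $Q_s|w-\bar w|\le\beta^2/W\le\beta$. Hence $Q_tf-Q_s(\bar wf)\le W$ on $\cF$, and symmetry gives the absolute value. Take $\theta=\eps^2\bar w/W$. Then $|\theta|\le1/4$ and $\|\theta\|\le\eps\beta/W\le\eps$.
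\end{proof}

\subsection{PAC-Bayes with input-dependent weights}
\begin{lemma}
\label{lem:pb}
Let $\psi(x,z)$ be bounded away from zero and infinity, not necessarily affine, and dependent on the data only through $(\hQ_s,\hQ_t)$. Let $\bar\psi_h(x)$ be the mean of $\psi(x,d_h(x,Y))$ under the source conditional at $x$. With probability at least $1-\beta$, every $\rho$ satisfies
\[
 \frac1n\sum_{i=1}^n\E_\rho\log\psi(X_i,d_h(X_i,Y_i))
 \le\log\hQ_s\E_\rho\bar\psi_h+\frac{\KL(\rho\|\pi)+\log(1/\beta)}n .
\]
\end{lemma}
\begin{proof}
Given all inputs, the product $\prod_{i\le n}\psi(X_i,d_h(X_i,Y_i))$ has mean $\prod_{i\le n}\bar\psi_h(X_i)$. Given only $(\hQ_s,\hQ_t)$, the labeled inputs are a uniformly random $n$-subset of the $N$ source inputs. By Maclaurin's inequality, the average of all $n$-fold products of $N$ nonnegative numbers is at most the $n$th power of their mean. Hence
\[
 Z_h=(\hQ_s\bar\psi_h)^{-n}\prod_{i\le n}\psi(X_i,d_h(X_i,Y_i))
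\]
has mean at most one, and $\E_\pi Z_h\le1/\beta$ with probability at least $1-\beta$. Now use the change-of-measure inequality $\E_\rho\log Z_h\le\KL(\rho\|\pi)+\log\E_\pi Z_h$, and Jensen's inequality $\E_\rho\log\hQ_s\bar\psi_h\le\log\hQ_s\E_\rho\bar\psi_h$.
\end{proof}

\subsection{From the empirical to the population modulus}
For $a>0$ the class $\cF$ need not obey a uniform law of large numbers. We work instead with two envelopes that are Lipschitz functions of the witness.

\begin{lemma}
\label{lem:modulus}
Fix a class~\eqref{eq:class}, a finite set $A$, and $l>0$. Put $\eps=\sqrt{l/n}$ and $K=2+2\kappa B+a\sqrt{|A|}$. With probability at least $1-e^{-l}$,
\begin{equation}
 \sup_{(f,u)}(\hQ_t-Q_t)f_u^A\le\frac{2K+\sqrt{2l}}{\sqrt r}.
 \label{eq:target-uniform}
\end{equation}
With probability at least $1-3e^{-l}$,
\begin{equation}
 \widehat\omega(\eps)\le5\,\omega\Bigl(\eps+\frac K{\sqrt N}\Bigr)+2aQ_t(G\setminus A)+\frac{2K+\sqrt{2l}}{\sqrt r}.
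 \label{eq:modulus}
\end{equation}
\end{lemma}
\begin{proof}
For a pair $(f,u)$, let $\tilde f=f$ on $A$ and $\tilde f=\sgn(u)(|u|-a)_+$ off $A$. Off $A$ this is the point of $[u-a,u+a]$ nearest to zero. Hence
\begin{equation}
 \tilde f\in\cF,\qquad|\tilde f|\le|f|,\qquad f\le f_u^A\le\tilde f+2a\ind_{G\setminus A}.
 \label{eq:sandwich}
\end{equation}
Let $F$ stand for either $\tilde f$ or $f_u^A$. For any points $x_i$, reals $v_i$, and independent random signs $\sigma_i$, we claim that
\begin{equation}
 \E\sup_{(f,u)}\sum_i\sigma_iv_iF(x_i)\le K\|v\|_2 .
 \label{eq:rademacher}
\end{equation}
Write $F(x)=\chi_x(u(x))+(f-u)(x)\ind_A(x)$, where each $\chi_x$ is $1$-Lipschitz. The contraction inequality removes $\chi_x$. In any pair $|c|\le2+\kappa B$, so the first summand contributes at most
\[
 (2+\kappa B)\,\E\Bigl|\sum_i\sigma_iv_i\Bigr|+B\,\E\Bigl\|\sum_i\sigma_iv_i\phi(x_i)\Bigr\|_\cH\le(2+2\kappa B)\|v\|_2 .
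\]
The second contributes at most $a\sum_{x\in A}(\sum_{i:x_i=x}v_i^2)^{1/2}\le a\sqrt{|A|}\,\|v\|_2$. This proves~\eqref{eq:rademacher}. Symmetrization and McDiarmid's inequality then give~\eqref{eq:target-uniform}.

Put $\bar\eps=\eps+K/\sqrt N$ and fix $W>\omega(\bar\eps)$. Let $\theta$ be the deterministic function from Lemma~\ref{lem:weights} for $(Q_s,Q_t,\bar\eps,W)$. Note that $l/N\le\eps^2$. Chernoff's bound with $e^y\le1+2y$ on $[0,1]$ gives, with probability at least $1-e^{-l}$,
\begin{equation}
 \hQ_s\theta^2\le2\bar\eps^2+l/N\le3\bar\eps^2 .
 \label{eq:theta}
\end{equation}

Next we use the inequality of \citet{bousquet2002}. If $Z$ is a supremum of centered empirical means of $N$ i.i.d.\ observations, with centered summands bounded by $b$ and variances at most $\sigma^2$, then with probability at least $1-e^{-l}$,
\[
 Z\le\E Z+\sqrt{\frac{2l(\sigma^2+2b\,\E Z)}N}+\frac{bl}{3N}
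 \le2\E Z+\sigma\sqrt{\frac{2l}N}+\frac{4bl}{3N}.
\]
Apply it to $Z=\sup_{(f,u)}(Q_s-\hQ_s)(\theta\tilde f)$, with $b=1/2$ and $\sigma=\bar\eps$. Symmetrization and~\eqref{eq:rademacher} give $\E Z\le2K\bar\eps/\sqrt N$. Thus
\begin{equation}
 Z\le4K\bar\eps/\sqrt N+(\sqrt2+\tfrac23)\bar\eps\eps .
 \label{eq:bousquet}
\end{equation}

Suppose~\eqref{eq:target-uniform}, \eqref{eq:theta}, and~\eqref{eq:bousquet} hold, and let $f\in\cF$ have $\hQ_sf^2\le\eps^2$. By~\eqref{eq:sandwich} and Cauchy--Schwarz, $\hQ_s(\theta\tilde f)\le\sqrt3\,\bar\eps\eps$. Since $\sqrt3+\sqrt2+2/3<4$, we obtain $Q_s(\theta\tilde f)\le4\bar\eps^2$. Then~\eqref{eq:weights} gives $Q_t\tilde f\le5W$, and so
\[
 \hQ_tf\le\hQ_tf_u^A\le5W+2aQ_t(G\setminus A)+(2K+\sqrt{2l})/\sqrt r .
\]
The right side therefore bounds $\widehat\omega(\eps)$ with probability at least $1-3e^{-l}$. Let $W\downarrow\omega(\bar\eps)$.
\end{proof}

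\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Part (a).} For an affine bet, $\E_\rho\bar\psi_h(x)=\psi(x,f_\rho(x))$. Apply Lemma~\ref{lem:pb} to each bet with $\beta=\delta q_\psi/2$. Outside an event of probability $\delta/2$, $f_\rho$ is feasible for every eligible $(\rho,j)$.

By Hoeffding's lemma, $S_h=\sqrt r(\hQ_t-Q_t)f_h$ satisfies $\E e^{\lambda S_h}\le e^{\lambda^2/2}$. Averaging over $\lambda\sim\mathcal N(0,1/2)$ gives $\E e^{S_h^2/4}\le\sqrt2$. So $\E_\pi e^{S_h^2/4}\le3/\delta$ outside an event of probability $\delta/2$. Change of measure and Jensen's inequality give $|(\hQ_t-Q_t)f_\rho|\le\tau_\rho$ for all $\rho$. Therefore
\begin{equation}
 |D_t(\rho)-\hQ_tf_\rho|\le\tau_\rho+\nu_\rho .
 \label{eq:target-pb}
\end{equation}
Together with the feasibility of $f_\rho$, this proves (a).

\emph{Part (b).} The earlier certificates use $J$ kernels and empirical mean embeddings $\widehat\mu_s,\widehat\mu_t$ of $m$ source and $r$ target inputs. They hold on their source event, which has probability at least $1-\delta_\Delta$, provided that for each kernel
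\[
 \|(\widehat\mu_t-\widehat\mu_s)-(\mu_t-\mu_s)\|_\cH\le\kappa\bigl(1+\sqrt{2\log(2J/\delta_m)}\bigr)(m^{-1/2}+r^{-1/2}).
\]
The left side has mean at most $\kappa\sqrt{1/m+1/r}$ and bounded differences $2\kappa/m$ and $2\kappa/r$. One application of McDiarmid's inequality to both samples bounds the failure probability by $\delta_m/(2J)$ per kernel. This leaves $\delta_m/2$ for part~(a).

\emph{Part (c).} We add two families of events to those of part~(a). First, apply Lemma~\ref{lem:pb} to the reciprocal of each balancing bet $\psi$, with $\beta=\delta q_\psi/2$. This costs at most $\delta/4$. Second, require~\eqref{eq:modulus} for every $j$ and every integer $l\ge2\log(12/(\delta p_j))$. This costs at most $5\sum_j(\delta p_j/12)^2\le\delta/4$.

Work on all these events. Fix an eligible $(\rho,j)$, and put $l=\lceil2L\rceil$, $\eps=\sqrt{l/n}$, $\theta=\theta_{j,l}$, and $W=\widehat\omega_j(\eps)+r^{-1/2}$. Since $l(l+1)\le3e^{l/2}$, the right side of~\eqref{eq:feasible} for this bet is at most $(L+l/2)/n\le\eps^2$. Set
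\[
 T=-\frac1n\sum_{i=1}^n\E_\rho\log\bigl(1-\theta(X_i)d_h(X_i,Y_i)\bigr).
\]
For feasible $f$, the inequality $y\le-\log(1-y)$ gives $\hQ_s(\theta f)\le T+\eps^2$. For $|y|\le1/4$ we have $(1-y)^{-1}\le1+y+\frac43y^2$, so the reciprocal event gives
\[
 T\le\hQ_s(\theta f_\rho)+\tfrac43\hQ_s\theta^2+\eps^2 .
\]
Thus $\hQ_s(\theta(f-f_\rho))\le\frac{10}3\eps^2$. Applying~\eqref{eq:weights} to both $f$ and $f_\rho$ yields $\hQ_t(f-f_\rho)\le\frac{16}3W$. By~\eqref{eq:target-pb},
\begin{equation}
 V_{\rho,j}-D_t(\rho)\le\tfrac{16}3\bigl(\widehat\omega_j(\eps)+r^{-1/2}\bigr)+2\tau_\rho+2\nu_\rho .
 \label{eq:empirical-width}
\end{equation}
Since $L>2$, we have $l\le\frac52L$ and $\eps\le1.6\sqrt{L/n}$. Also $\tau_\rho\le2\sqrt{L/r}$ and $K\ge2$. Substitute~\eqref{eq:modulus} into~\eqref{eq:empirical-width}. The coefficient of the modulus is at most $\frac{16}3\cdot5\cdot1.6<43$, and that of $aQ_t(G\setminus A)$ is $\frac{32}3<11$. The coefficient of $r^{-1/2}$ is at most
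\[
 \tfrac{16}3(2K+1+\sqrt{5L})+4\sqrt L\le16(K+\sqrt L).
\]
This proves~\eqref{eq:width}.\qed

\section{Lower Bounds}
\label{app:lower}
In the binary problem, fix the marginals and the channel off $G$. Write $\PP_f$ for the law of the data when the source contrast is $f$. It does not depend on the target channel.

\begin{lemma}[Invisible perturbations]
\label{lem:resample}
For every pair $(f,u)$ and every $\delta$-valid $U$,
\[
 \PP_f\bigl(U<\min\{Q_t(G),Q_tf_u^{A_s}+\nu\}\bigr)\le\delta .
\]
\end{lemma}
\begin{proof}
Call the threshold $T$. Draw $M$ i.i.d.\ points from $Q_t$, and let $Q'$ be their empirical law. Let $f'$ equal $f_u^{A_s}$ at these points and $f$ elsewhere. Then $(f',u)$ is a pair. Also $f'$ differs from $f$ only at finitely many non-atoms of $Q_s$, so the source law is unchanged.

Use $Q'$ as the target marginal. Choose a target contrast on the segment from $f'$ to $\ind_G$, within the budget $\nu$, whose mean is
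\[
 T_M=\min\{Q'(G),Q'f_u^{A_s}+\nu\}.
\]
This is an instance, so $\Pr(U<T_M)\le\delta$ given the $M$ points.

Now average over those points. The $r$ target draws are i.i.d.\ from $Q_t$ given that no index is drawn twice. Hence the data law is within total variation $r^2/M$ of $\PP_f$. For $\eta>0$ we obtain
\[
 \PP_f(U<T-\eta)\le\delta+r^2/M+\Pr(T_M<T-\eta).
\]
Let $M\to\infty$, using the law of large numbers, and then let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (a).} Let $\eps^2=\log(1/\delta)/n$, and take $v\in\cF$ with $Q_sv^2\le\eps^2$ and $Q_tv\ge0$. Then $f=f_*+\gamma v/2$ lies in $(1-\gamma/2)\cF$. So $|f|\le(1-\gamma/2)\ind_G$, and $f$ has a witness $u$ with $|f-u|\le(1-\gamma/2)a$. Since $a\le1$, it follows that $f_u^{A_s}\ge f+\frac\gamma2a\ind_{G\setminus A_s}$.

We have $D_t=Q_tf_*\le(1-\gamma)Q_t(G)$. The threshold $T$ of Lemma~\ref{lem:resample} therefore satisfies
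\[
 T-D_t\ge\min\Bigl\{\gamma Q_t(G),\ \frac\gamma2\bigl(Q_tv+aQ_t(G\setminus A_s)\bigr)+\nu\Bigr\}
 \ge\frac\gamma4\bigl(Q_tv+aQ_t(G\setminus A_s)+\nu\bigr),
\]
because the last bracket is at most $4Q_t(G)$.

For one labeled observation, the $\chi^2$ divergence of the $f_*$ law from the $f$ law is
\[
 Q_s\frac{(f_*-f)^2}{1-f^2}\le\frac{\gamma^2\eps^2/4}{3\gamma/4}\le\frac{\eps^2}3 .
\]
The unlabeled observations have the same law under both. Cauchy--Schwarz gives
\[
 \PP_{f_*}(U<T)^2\le e^{n\eps^2/3}\,\PP_f(U<T)\le\delta^{2/3}.
\]
Let $Q_tv$ increase to $\omega(\eps)$.

\emph{Part (b).} Take $\mathcal Y=\{\pm1\}^M$, $\ell(h_0,x,y)=1/2$, and $\ell(h_i,x,y)=(1+y_i\ind_G(x))/2$. Put $\Omega=\omega(\sqrt{(\log M)/n})$. If $\Omega=0$, the claim follows from validity. Otherwise, by the scaling property of $\omega$, there is $v\in\cF$ with $Q_sv^2\le(\log M)/(2n)$ and $\Delta:=Q_tv/2\ge\Omega/4$.

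Under $\PP_0$ let the label coordinates be independent fair signs. Under $\PP_i$ change the conditional mean of coordinate $i$ to $v(x)$. Then $f_{h_i}=v/2$, $D_t(h_i)=\Delta$, and all other contrasts vanish.

The events $E_i=\{U_i\ge\Delta,\ U_{i'}<\Delta\text{ for all }i'\ne i\}$ are disjoint, so $\PP_0(E_i)\le1/M$ for some $i$. Cauchy--Schwarz gives $\PP_i(E_i)^2\le(1+Q_sv^2)^n/M\le M^{-1/2}$. Under $\PP_i$, on the validity event and outside $E_i$, some $i'\ne i$ has $U_{i'}\ge\Delta$ while $D_t(h_{i'})=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unlabeled}]
Identify $\cX$ with $\{0\}\cup(\mathbb N\times\{\pm1\})$. The RKHS norm is the $\ell^2$ norm. Call $\{(i,1),(i,-1)\}$ block $i$. We use $M$ blocks, and all contrasts vanish elsewhere.

We construct two families of instances, indexed by $\sigma\in\{\pm1\}^M$, with $D_t=\beta$ and $D_t=-\beta$ respectively. We will show that their data laws, averaged over uniform $\sigma$, are within total variation $1/4$. Validity gives $U\ge\beta$ with probability at least $1-\delta$ on the first family. Some member of the second family then has $U-D_t\ge2\beta$ with probability at least $3/4-\delta$. It remains to check that $2\beta\ge\Lambda\omega(n^{-1/2})/6$.

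\emph{Case $r\le N$.} Put $\beta=\Lambda/(5\sqrt n)\le1/5$ and $M=\lfloor B^2/(8\beta^2)\rfloor\ge B^2/(16\beta^2)$. Let $Q_s$ be uniform on the $2M$ points, and let $Q_t$ be uniform on the points $(i,\sigma_i)$. Take $f_\pm(i,z)=\pm\beta\sigma_iz$. Its norm is $\beta\sqrt{2M}\le B/2$, so $f_\pm\in\frac12\cF$.

The inputs have the same law in both mixtures; condition on them. In a block missed by the target sample, $\sigma_i$ is still uniform, so the labels there have the same law in both mixtures. Each label in any other block contributes relative entropy $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$. The expected number of such labels is at most $nr/M$. The total relative entropy is thus at most
\[
 48\beta^4nr/B^2\le48/625<1/8,
\]
and Pinsker's inequality bounds the total variation by $1/4$. The density ratio has $L^2(Q_s)$ norm $\sqrt2$, so $\omega(n^{-1/2})\le\sqrt{2/n}$, as required.

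\emph{Case $N<r$.} Put $\beta=1/6$, $M=\lfloor3B^2/4\rfloor\ge B^2/2$, and $p=\Lambda^2/(3n)\le1/3$. Let $Q_t$ be uniform on the $2M$ points, and set
\[
 Q_s(0)=1-p,\qquad Q_s(i,z)=\frac{p(2+\sigma_iz)}{4M},\qquad f_\pm(i,z)=\pm\frac{1-2\sigma_iz}6 .
\]
Then $|f_\pm|\le1/2$, $\|f_\pm\|_\cH^2=5M/18\le B^2/4$, and $Q_tf_\pm=\pm\beta$. Within each block, $f_\pm$ has source mean zero.

Condition on the block indices of the source inputs, which are independent of $\sigma$. The blocks are then independent, and a block without labels has the same law in both mixtures. If a block contains a single source input, then its $z$ is uniform and independent of $\sigma_iz$, so its label is fair and independent of $z$ in both mixtures. The mixtures therefore agree unless a labeled input shares a block with another source input. That event has probability at most $nNp^2/M\le B^2/(9M)\le2/9$.

Finally, the density ratio has squared $L^2(Q_s)$ norm $4/(3p)$. Hence $\omega(n^{-1/2})\le2/\Lambda$, as required.
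\end{proof}

\section{Proof of the Exact Limit}
\subsection{Lower bound in Theorem~\ref{thm:exact}}
If $I(f)=0$, then $\PP_f=\PP_{f_*}$. The claim for $C=0$ follows from Lemma~\ref{lem:resample} by taking the supremum over pairs.

Let $C>0$. Choose a pair with $I\le C$ whose objective exceeds $\Gamma(C)-\eta/2$. Mix it, with small weight, with a pair $(f_*,u_*)$. The function $I$ is convex and $(f,u)\mapsto Q_tf_u^{A_s}$ is concave, so the resulting pair has $I(f)<C$ and $Q_tf_u^{A_s}\ge\Gamma(C)-\eta$.

Let $E_n$ be the event in the second claim of the theorem. Lemma~\ref{lem:resample} gives $\PP_f(E_n)\le\delta_n$. For $I(f)<C'<C$,
\[
 \PP_{f_*}(E_n)\le e^{nC'}\delta_n+\PP_{f_*}\Bigl(\log\frac{d\PP_{f_*}}{d\PP_f}>nC'\Bigr).
\]
The first term tends to zero by the assumption on $\delta_n$. So does the second, because the log-likelihood ratio is a sum of $n$ i.i.d.\ terms with mean $I(f)$.

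\subsection{Simple bets recover the relative entropy}
For $|f|\le\ind_G$ put $J_\psi(f)=\E_{P_s}\log\psi(X,d_{h_1}(X,Y))-\log Q_s\psi(\cdot,f(\cdot))$. We claim that
\begin{equation}
 \sup_{\psi\text{ simple}}J_\psi(f)\ge I(f).
 \label{eq:variational}
\end{equation}
Rational $\cA$-simple functions are dense in $L^1(Q_s)$. The supremum is therefore unchanged if we allow all measurable bets bounded away from zero and infinity.

For $\lambda\in(0,1]$, take $\psi(\cdot,\pm1)=(1\pm f_*+\lambda)/(1\pm f+\lambda)$, which equals one off $G$. Pointwise,
\[
 \psi(\cdot,f)=\sum_\pm\frac{1\pm f}2\,\psi(\cdot,\pm1)\le\sum_\pm\frac{1\pm f_*+\lambda}2=1+\lambda .
\]
Hence
\[
 J_\psi(f)\ge Q_s\sum_\pm\frac{1\pm f_*}2\log\frac{1\pm f_*+\lambda}{1\pm f+\lambda}-\log(1+\lambda).
\]
The integrand is bounded below uniformly in $\lambda$, and it tends to the integrand of $I(f)$ as $\lambda\downarrow0$. Fatou's lemma proves~\eqref{eq:variational}.

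\subsection{Upper bound in Theorem~\ref{thm:exact}}
Realize all samples as initial segments of infinite i.i.d.\ sequences. Let $\cA'$ be the countable algebra generated by $\cA$, $G$, and the singletons of $A_s$. Almost surely the following hold.
\begin{enumerate}
\item[(i)] For every $E\in\cA'$, $\hQ_s(E)\to Q_s(E)$, and $\hQ_s(\phi\ind_E)\to Q_s(\phi\ind_E)$ in the norm of $\cH$.
\item[(ii)] For every simple bet, the empirical mean of $\log\psi(X_i,d_{h_1}(X_i,Y_i))$ converges to its expectation.
\item[(iii)] For every finite $A\subseteq A_s$, $\limsup\sup_{(f,u)}(\hQ_t-Q_t)f_u^A\le0$.
\end{enumerate}
The first two are strong laws of large numbers. The third follows from~\eqref{eq:target-uniform} with $l=2\log r$ and the Borel--Cantelli lemma.

Fix such an outcome. Since $\tau_\rho\to0$, it suffices to rule out a subsequence of pairs $(f_n,u_n)$, with $f_n$ feasible, along which $\hQ_tf_n$ converges to a value above $\Gamma(C)$. Suppose there is one, and write $u_n=c_n+g_n$. The $c_n$ and $g_n$ are bounded. Pass to a further subsequence along which $c_n\to c$, $g_n\to g$ weakly, and $\hQ_s(f_n\ind_E)\to\mu(E)$ for every $E\in\cA'$.

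Then $u=c+g$ is a witness, $u_n\to u$ pointwise, and $|u|\le\ind_G+a$. By (i), the additive set function $\mu$ satisfies
\[
 |\mu(E)|\le Q_s(E\cap G),\qquad|\mu(E)-Q_s(u\ind_E)|\le aQ_s(E)\qquad(E\in\cA').
\]
Since $\cA'$-simple functions are dense in $L^1(Q_s)$, $\mu$ extends to a bounded linear functional on that space. So $\mu(E)=Q_s(f\ind_E)$ for a function $f$ with $|f|\le\ind_G$ and $|f-u|\le a$ almost everywhere. Redefine $f$ as $\min\{\ind_G,u+a\}$ on the exceptional null set. Then $(f,u)$ is a pair. Taking $E=\{x\}$ shows that $f_n(x)\to f(x)$ for every $x\in A_s$.

For each simple bet, pass to the limit in~\eqref{eq:feasible} using (i) and (ii). This gives $J_\psi(f)\le C$, and so $I(f)\le C$ by~\eqref{eq:variational}. For finite $A\subseteq A_s$, (iii) and dominated convergence give
\[
 \lim\hQ_tf_n\le\limsup\hQ_t(f_n)_{u_n}^A\le\lim Q_t(f_n)_{u_n}^A=Q_tf_u^A .
\]
Letting $A\uparrow A_s$ yields $\lim\hQ_tf_n\le Q_tf_u^{A_s}\le\Gamma(C)$, a contradiction.\qed

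\section{Finite Programs}
\label{app:compute}
Dropping constraints can only increase $V_{\rho,j}$, so it preserves validity. The proofs above remain valid if one keeps only the balancing bet with $l=\lceil2L\rceil$ and the first $n$ simple bets. On a finite domain, the weights and the certificate are then given by finite-dimensional convex programs.

On a general domain with $G=\cX$, one can impose the constraints in~\eqref{eq:class} only at the observed inputs, both for the weights and for the certificate. Projecting $g$ onto the span of the observed features makes the programs finite-dimensional. The relaxed class depends only on $(\hQ_s,\hQ_t)$, is symmetric and convex, and contains the restriction of $f_\rho$. Hence Theorem~\ref{thm:main}(a),(b) and~\eqref{eq:empirical-width} still hold.

A relaxed witness satisfies $|u|\le2+2\kappa B$ everywhere. Extending a relaxed $f$ by $u$ off the sample therefore places it in $(2+2\kappa B)\cF$. The empirical modulus, and with it the right side of~\eqref{eq:width}, grows by at most the factor $2+2\kappa B$. We do not claim Theorem~\ref{thm:exact} for this relaxation.

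\begin{thebibliography}{99}\small
\bibitem[Ariq et~al.(2026)]{ariq2026} A.~H. Ariq, H.~Ahmad, A.~Parekh, and A.~M. Chowdhury. Certifying whether to adapt: Baseline-relative PAC-Bayes--MMD guarantees for test-time adaptation. arXiv:2605.21783, 2026.
\bibitem[Armstrong and Koles\'ar(2021)]{armstrong2021} T.~B. Armstrong and M.~Koles\'ar. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica}, 89, 2021.
\bibitem[Balachandran(2026)]{balachandran2026} V.~B. Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.
\bibitem[Barber(2020)]{barber2020} R.~F. Barber. Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics}, 14, 2020.
\bibitem[Ben-David and Urner(2012)]{bendavid2012} S.~Ben-David and R.~Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. In \emph{ALT}, 2012.
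\bibitem[Bousquet(2002)]{bousquet2002} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334, 2002.
\bibitem[Catoni(2007)]{catoni2007} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.
\bibitem[Donoho(1994)]{donoho1994} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 1994.
\bibitem[Donoho and Liu(1991)]{donoho1991} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, III. \emph{Annals of Statistics}, 19, 1991.
\bibitem[Enabe and Provasi(2026)]{enabe2026} P.~A.~F. Enabe and R.~Provasi. Anytime PAC-Bayes for constrained density-ratio networks under covariate shift. arXiv:2605.17212, 2026.
\bibitem[Feng et~al.(2021)]{feng2021} Y.~Feng, Z.~Tang, N.~Zhang, and Q.~Liu. Non-asymptotic confidence intervals of off-policy evaluation: Primal and dual bounds. arXiv:2103.05741, 2021.
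\bibitem[Hirshberg et~al.(2019)]{hirshberg2019} D.~A. Hirshberg, A.~Maleki, and J.~Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296, 2019.
\bibitem[Jang et~al.(2023)]{jang2023} K.~Jang, K.-S. Jun, I.~Kuzborskij, and F.~Orabona. Tighter PAC-Bayes bounds through coin-betting. In \emph{COLT}, 2023.
\bibitem[Kallus(2020)]{kallus2020} N.~Kallus. Generalized optimal matching methods for causal inference. \emph{Journal of Machine Learning Research}, 21, 2020.
\bibitem[Lee and Ma(2025)]{lee2025} J.~Lee and C.~Ma. Learning bounds for doubly-robust covariate shift adaptation. arXiv:2511.11003, 2025.
\bibitem[Low(1997)]{low1997} M.~G. Low. On nonparametric confidence intervals. \emph{Annals of Statistics}, 25, 1997.
\bibitem[Mou et~al.(2023)]{mou2023} W.~Mou, P.~Ding, M.~J. Wainwright, and P.~L. Bartlett. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.
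\bibitem[Sakhi et~al.(2024)]{sakhi2024} O.~Sakhi, I.~Aouali, P.~Alquier, and N.~Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. In \emph{NeurIPS}, 2024.
\bibitem[Van~Parys et~al.(2021)]{vanparys2021} B.~P.~G. Van~Parys, P.~Mohajerin Esfahani, and D.~Kuhn. From data to decisions: Distributionally robust optimization is optimal. \emph{Management Science}, 67, 2021.
\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society B}, 86, 2024.
\end{thebibliography}

\end{document}
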